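# The Price of Removing Feedback in Dictionary Learning by Dynamical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with feedforward and lateral connections can compute sparse codes, but none of its neurons sees the gradient that would train the dictionary. Lin and Tang supplied this gradient through *top-down feedback* and argued that the feedforward-only network is inadequate. We determine when this is so, and by how much. Each neuron may run any smooth plasticity rule on the input, the code, its own weights and $q$ *hidden variables*. We ask how large $q$ must be for a local minimizer of the $\ell_1$ objective to be a stable equilibrium that follows the data.

For $N$ atoms on a comparable number of pixels, the answer depends on the sign constraint. For signed dictionaries $q=\Theta(N)$: one extra variable per lateral connection replaces feedback, through a single-phase Hebbian rule. For non-negative dictionaries $q=\Theta(N^{3/2})$ in the worst case, while with feedback $q=0$. In that case no rule with a bounded number of variables per synapse can replace feedback.

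## 1 Introduction

A layer of neurons that receive an image and compete through lateral connections is a standard model of sensory coding [3, 4]. Suppose its feedforward weights are $F=D^T$ and its lateral weights and thresholds form $H=D^TD$. The network then settles at the sparse code of the image in the dictionary $D$ [5, 6]. Each neuron stores only its incoming weights, which suits massively parallel hardware.

Learning $D$ in the same network is harder. The gradient of the objective contains the residual $x-Da$, which depends on the atoms of all active neurons. Lin and Tang [1, 2] made the residual visible by adding feedback connections and a second phase of activity. They identify the inadequacy of the feedforward-only architecture as the main insight of their work.

Their argument shows that one particular formula cannot be evaluated locally. It leaves open whether some other rule, perhaps nonlinear and with internal state, reaches the same weights. In this work we answer that question by counting the plastic variables that such a rule needs.

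### 1.1 Related Work

One line of work keeps the architecture and gives up exactness. Hebbian and anti-Hebbian rules [3, 7, 8] approximate the gradient under conditions such as decorrelated codes. Similarity matching [9] minimizes a different objective. Brendel et al. [10] learn the lateral weights by balancing excitation and inhibition, and we use their lateral rule.

A second line keeps the objective and enlarges the network. It adds feedback [1, 2] or neurons that carry the residual [4, 12]. Mikulasch, Rudelt and Priesemann [11] instead give each neuron a dendritic compartment per pixel, at a cost of $MN$ lateral weights per neuron for $M$ pixels. They also argue that point neurons cannot learn the feedforward weights locally.

We know of no lower bound for this problem that covers general rules. Baldi and Sadowski [15] discuss limits of local learning in layered networks. Our first step, that an equation with the right zeros must be a combination of gradient entries, has a counterpart in the theory of identification complexity [16]. Here the codes depend on the weights being learned, so a neuron can also infer the weights of other neurons. The proof must account for this.

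Several other ideas are borrowed. Linsker [13] used lateral connections to apply an inverse covariance. Our signed rule has the same target as the method of optimal directions [14]. The exponent $3/2$ arises from a count like that of Hong and Kung for matrix multiplication [17]. Signalling through a controlled variable comes from decentralized control [18].

### 1.2 Contributions

The table gives the number of hidden variables per neuron that is necessary and sufficient. It refers to the worst case over the rich instances of Section 2.1, with bounded sparsity and $M\le N=O(M)$.

| | Signed dictionary | Non-negative dictionary |
|---|---|---|
| With feedback | $0$ | $0$ |
| Without feedback | $\Theta(N)$ (Theorems 1, 2) | $\Theta(N^{3/2})$ (Theorems 3, 4) |

The main result is the lower bound of Theorem 3. It proves the thesis of [1] for the non-negative problem posed there. Theorem 1 shows that the thesis fails once the sign constraint is dropped and each lateral connection has a second variable. Both lower bounds hold even for rules designed with full knowledge of the instance.

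## 2 Background

### 2.1 Limiting States and Sparse Codes

Let $\mu$ be a distribution of images with compact support $X\subset\mathbb R^M$. Let $D=[d_1,\dots,d_N]$ with $N\ge2$, and fix $\lambda_1,\lambda_2>0$. The objective is

$$f(D)=\mathbb E\min_{a\ge0}\Big\{\tfrac12\|x-Da\|^2+\lambda_1\|a\|_1\Big\}+\tfrac{\lambda_2}{2}\|D\|_F^2 .\tag{1}$$

In the *signed problem* $D$ is unconstrained. In the *non-negative problem* $D\ge0$. The latter is the problem of [1] with identity scaling matrix.

The limiting spike rates $a$ of the feedforward-only network satisfy [1, 6]

$$a\ge0,\qquad v:=Fx-Ha\le\lambda_1\mathbf 1,\qquad a\odot(v-\lambda_1\mathbf 1)=0 .\tag{2}$$

We take (2) as the model of inference. When $(F,H)=(D^T,D^TD)$, it says that $a$ is an optimal code in (1). We write

$$r=x-Da,\qquad C=\mathbb E[aa^T]+\lambda_2I .$$

The support of $a$ is the *active set*, and $X_S$ is the set of $x\in X$ with active set $S$. Let $\mathcal D$ be the space of all $M\times N$ matrices in the signed problem. In the non-negative problem, let it be the space of those that vanish wherever $D$ does. Let $\Pi$ be the orthogonal projection onto $\mathcal D$.

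An **instance** is a pair $(\mu,D)$ with two properties.

1. For each $x\in X$, the active atoms are linearly independent, and $d_k^Tr<\lambda_1$ for every inactive $k$.
2. $D$ is a nondegenerate local minimizer. That is, $\Pi\nabla f(D)=0$ and the Hessian $\mathcal H$ is positive definite on $\mathcal D$. In the non-negative problem, $\nabla f(D)$ is also positive at the zeros of $D$.

For weights near $(D^T,D^TD)$, the system (2) has a unique solution with the same active set $S$. We take it as the network's output. It is smooth in the weights, uniformly in $x$. Let $J=J(x)$ be $(D_S^TD_S)^{-1}$ padded with zeros. Differentiating (2) gives

$$\delta a=J(\delta F\,x-\delta H\,a).\tag{3}$$

If the weights follow a change $Y$ of the dictionary, this equals $J(Y^Tr-D^TYa)$. Hence $\nabla f=\lambda_2D-\mathbb E[ra^T]$ and

$$\langle Y,\mathcal HY\rangle=\langle Y,YC\rangle-\mathbb E\big[(Y^Tr-D^TYa)^TJ(Y^Tr-D^TYa)\big].\tag{4}$$

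An instance is **$\kappa$-rich** if:

- $X$ is the closure of its interior;
- every active set has at most $\kappa$ elements;
- every set of one or two atoms occurs as an active set.

It is *rich* if this holds for some $\kappa$. The active set is locally constant on $X$, so each $X_S$ is then the closure of its interior. On $X_S$ the pair $(a_S,r)$ is a system of affine coordinates, with $r$ ranging in $\{r: d_k^Tr=\lambda_1,\ k\in S\}$.

**Lemma 1.** *In a rich instance the following hold.*

*(a) If $r^TLa$ is constant on $X_{\{k\}}$, then column $k$ of $L$ is zero.*

*(b) If $a^TAa-r^TLa$ is constant on $X$, then $A^T=-A$.*

*(c) With $\zeta=(x,-a)$, each matrix $\mathbb E[a_k\zeta\zeta^T]$ is positive definite.*

*Proof.* For (a), vary $a_k$ to see that $r^TL_k=0$ on an open piece of a hyperplane that misses the origin. Thus $L_k=0$. For (b), fix $r$ on $X_{\{k,l\}}$ and take the quadratic part in $(a_k,a_l)$. For (c), suppose $u^Tx=u'^Ta$ whenever $a_k>0$. On $X_{\{k\}}$ this forces $u^Tr=0$, so $u=0$. The sets $X_{\{k,l\}}$ then give $u'=0$. ∎

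### 2.2 Parallel Model of Local Learning

Neuron $i$ holds a state $\theta_i=(w_i,z_i)$. Here $w_i=(F_i,H_i)\in\mathbb R^{M+N}$ consists of its rows of $F$ and $H$, and $z_i\in\mathbb R^q$ consists of its hidden variables. After each image it makes the update

$$\theta_i\leftarrow\theta_i+\eta\,R_i(x,a,\theta_i).$$

A **rule** is any family of functions $R_i$ that are $C^2$ on each set where the support of $a$ is fixed. A neuron may thus use the whole image, the whole code and all of its own state. This includes synaptically local rules, adaptive firing thresholds and dendritic compartments.

We study the mean dynamics $\dot\theta_i=\mathbb E\,R_i$. Clipping is covered as well. A variable held at a bound by a strictly outward mean update can be made to decay to that bound instead. This changes neither the nearby equilibria nor their stability.

A rule that merely stores $D$ should not count as learning, so we ask that the equilibrium follow the data. For a small continuous function $h$ on $X$ with $\mathbb Eh=0$, reweight $\mu$ to $(1+h)\mu$. Let $D(h)$ be the resulting local minimizer near $D$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

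**Definition.** A rule **learns** the instance $(\mu,D)$ if its mean dynamics has an equilibrium $\theta^*$ such that:

- the Jacobian at $\theta^*$ is Hurwitz;
- for all small $h$, the equilibrium $\theta(h)$ near $\theta^*$ has $F=D(h)^T$ and $H=D(h)^TD(h)$.

The lower bounds use only that the Jacobian is invertible.

## 3 Dictionary Learning

### 3.1 Signed Dictionaries – Feedback Can Be Removed

At a stationary point, $D^T=C^{-1}\mathbb E[ax^T]$. This is a Hebbian average whose postsynaptic factor is $C^{-1}a$. A neuron can learn its own row of $C^{-1}$ from the codes it already receives.

We therefore give each lateral connection a second variable $K_{ik}$, which plays no part in inference. With $\phi=Ka$ and $v$ as in (2), the rule is

$$\begin{aligned}
\Delta K_{ik}&=\delta_{ik}-\phi_ia_k-\lambda_2K_{ik},\\
\Delta H_{ik}&=v_ia_k-\lambda_2H_{ik},\\
\Delta F_{ij}&=\epsilon\,(\phi_ix_j-F_{ij}).
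\end{aligned}\tag{5}$$

It has $q=N$ and runs in one phase. Each update uses only the variable itself, the presynaptic rate and one postsynaptic number.

**Theorem 1.** *(a) For any data and any square-integrable codes satisfying (2), the equilibria of (5) are exactly the states with $K=C^{-1}$ and $(F,H)=(D^T,D^TD)$, where $\mathbb E[ra^T]=\lambda_2D$.*

*(b) Every instance of the signed problem is learned by (5) for all small $\epsilon>0$.*

Part (a) says that the rule has no spurious equilibria. It assumes neither whitened inputs nor decorrelated codes. The next theorem shows that the extra variables are needed.

**Theorem 2.** *Any rule that learns a $\kappa$-rich instance of the signed problem has*

$$q\ge\min\{N-1,\ M-2\kappa-2\}.$$

So (5) is optimal to within one variable when $M\ge N+2\kappa+1$. It is optimal to within a constant factor when $N=O(M)$ and $\kappa$ is bounded. In particular, when $M>2\kappa+2$, no rule that uses only the weights $F$ and $H$ learns such an instance.

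### 3.2 Non-negative Dictionaries – The Cost of Removing Feedback

Under the constraint $D\ge0$, each pixel is fitted by its own subset of the atoms. Each pixel then calls for the inverse of a different submatrix of $C$, and one matrix $K$ no longer serves. We show that no other small state serves either.

Let $M\ge30$, $N\ge M$ and $g=\lfloor\sqrt{M-5}\rfloor$. Choose disjoint *blocks* $P_1,\dots,P_g$ of $g$ pixels each. Split the atoms into *classes* $A_1,\dots,A_g$ of sizes $\lfloor N/g\rfloor$ or $\lceil N/g\rceil$, with indices taken modulo $g$. Call $D$ **banded** if

$$D_{jk}=0\iff j\in P_\beta\text{ and }k\in A_\beta\cup A_{\beta+1}\text{ for some }\beta .$$

Only about a fraction $2/\sqrt M$ of the entries vanish. A banded instance is in **general position** if two conditions hold:

- any $g$ or fewer atoms that do not vanish on a block are linearly independent on that block;
- all minors of $C^{-1}$ are nonzero.

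**Theorem 3.** *For each $\rho\ge1$ there is $c_\rho>0$ with the following property. Let $30\le M\le N\le\rho M$. Any rule that learns a $\kappa$-rich banded instance of the non-negative problem in general position has*

$$q+M+N\ \ge\ c_\rho\,M^{3/2}/\kappa .$$

*Such instances exist, with $\kappa=2$ and non-negative images, for all these $M,N$ and all $\lambda_1,\lambda_2>0$.*

The exponent comes from a count. With about $sN$ variables, a neuron can track $s$ atoms of other neurons and the optimal fit of $s$ pixels. It can then test $s^2$ entries of the dictionary. The $N$ neurons must together test about $MN$ entries, which requires $s\approx\sqrt M$. The proof shows that no smooth rule does better.

The same count gives a matching rule. For comparison, consider also the feedback rule of [1], with feedback weights $B$ stored in the input neurons. At exact limiting states, and without its decay term on $H$, it reads

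$$\begin{aligned}
\Delta B&=\epsilon\,[(x-Ba)a^T-\lambda_2B],\\
\Delta F&=\epsilon\,[a(x-Ba)^T-\lambda_2F],\\
\Delta H&=(FB-H)aa^T .
\end{aligned}\tag{6}$$

In the non-negative problem, $B$ and $F$ are clipped at zero.

**Theorem 4.** *(a) Every rich instance of the non-negative problem is learned without feedback by a rule with $q\le8\lceil\sqrt N\rceil(M+N)$.*

*(b) Every rich instance of either problem is learned by (6) for small $\epsilon$, with no hidden variables.*

### 3.3 Discussions

**Global convergence.** Theorem 1(b) is local. A clocked variant with $M+2N$ hidden variables converges from any starting dictionary. Hold $(F,H)=(D^T,D^TD)$ fixed, and let (5) act on $K$ and on spare copies $(F',H')$, with $v=F'x-H'a$. The codes do not move, so the mean dynamics is linear and triangular. It converges to $(D_+^T,D_+^TD_+)$, where $D_+=\mathbb E[xa^T]C^{-1}$.

Copying this limit into the network is one step of alternating minimization [14]. It lowers $f$ by at least $\frac{\lambda_2}{2}\|D_+-D\|_F^2$. On a finite training set the dictionaries and codes stay bounded. Every accumulation point therefore satisfies the stationarity condition of Theorem 1(a).

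**Scope of the lower bounds.** They concern exact learning at an equilibrium, by neurons that transmit only their codes. They do not cover approximate learning or clocked schedules. Nor do they cover extra phases in which coding neurons broadcast other quantities, since such a phase can imitate feedback. Theorem 3 treats one zero pattern, and we have not determined the cost of other patterns.

**The matching rule.** Theorem 4(a) serves to show that the exponent is sharp, and is not a practical proposal. Its neurons signal to each other through their weights, which may be negative during transients.

## 4 Conclusion

We have measured the value of top-down feedback for dictionary learning in plastic variables. For signed dictionaries it saves one variable per lateral connection. For non-negative dictionaries it can save order $\sqrt N$ variables per synapse, and no more. It is the sign constraint on the weights that makes feedback indispensable in a network with bounded synaptic state.

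---

# Appendices

## A Detailed Description of the Hard Instances

We prove the existence statement of Theorem 3. Scaling $x$ by $s$ and $D$ by $s'$ changes $(\lambda_1,\lambda_2)$ to $(ss'\lambda_1,(s/s')^2\lambda_2)$. It therefore suffices to treat $\lambda_1=1$ and some $\lambda_2>0$.

**Atoms.** Keep pixels $1,\dots,5$ outside the blocks. With $t_k=2\pi k/N$, put

$$D_{jk}=3+\cos(t_k-2\pi j/5)+\cos(2t_k-4\pi j/5),\qquad 1\le j\le5 .$$

Set every other entry to $1$, except on the prescribed zero set $Z_k$ of atom $k$. All atoms have the same squared norm $\nu$. Any two are linearly independent, already on the first five pixels.

**Residuals.** Define

$$\mathcal F_S=\{r:\ d_k^Tr=1\ (k\in S),\ d_m^Tr<1\ (m\notin S)\}.$$

The five functions of $t_k$ above span the trigonometric polynomials of degree at most two. So for each pair $k\ne l$ there is an $r\in\mathcal F_{\{k,l\}}$, supported on the five pixels, with

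$$d_m^Tr=1-(1-\cos(t_m-t_k))(1-\cos(t_m-t_l)).$$

Change its entries to $+\varepsilon$ on $Z_k\cap Z_l$ and to $-\varepsilon$ on the rest of $Z_k\cup Z_l$. Restore the two equalities by a small change on the five pixels. For small $\varepsilon$ this gives $r_{\{k,l\}}\in\mathcal F_{\{k,l\}}$.

Put $\sigma_k=\sum_{l\ne k}r_{\{k,l\}}$. At most $2\lceil N/g\rceil\le N/2$ atoms vanish at any pixel, so $\sigma_k\le-\varepsilon$ on $Z_k$. For small $\delta>0$ define

$$r_{\{k\}}=\omega d_k-\delta\sigma_k-\tfrac{\delta\varepsilon}{2}\mathbf 1_{Z_k},\qquad \omega=\frac{1+\delta(N-1)}{\nu}.$$

This vector is positive on $Z_k$ and satisfies $d_k^Tr_{\{k\}}=1$. It tends to $d_k/\nu$ as $\delta\to0$, so it lies in $\mathcal F_{\{k\}}$.

**Images.** Draw $S$ with weight $1$ for each singleton and weight $\delta$ for each pair, and let $\Omega$ be the total weight. Given $S$, draw independently:

- $u$ uniform on $[\frac12,\frac32]^S$;
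- $\xi$ uniform on a small centered ball in the orthogonal complement of the atoms in $S$.

Put $x=\tau Du+r_S+\xi$. The optimal code is $a=\tau u$, and it satisfies property 1 and the conditions for $2$-richness. For large $\tau$ we have $x\ge0$, because $r_S$ is positive wherever all active atoms vanish.

With $\lambda_2=\tau\omega/\Omega$, column $k$ of $\nabla f$ is $\frac{\tau\delta\varepsilon}{2\Omega}\mathbf 1_{Z_k}$. This gives the first-order conditions.

**Hessian.** Let $P_S^\perp$ project orthogonally to the active atoms. By (4), $\langle Y,\mathcal HY\rangle$ equals

$$\tau^2\,\mathbb E\|P_S^\perp Yu\|^2+\tau\Big(\tfrac{\omega}{\Omega}\|Y\|_F^2+2\,\mathbb E[r^TYJD^TYu]\Big)-\mathbb E[r^TYJY^Tr].$$

The first form is positive semidefinite, and vanishes only when $Y=D\,\mathrm{diag}(c)$. For such $Y$ we have $r^TYJD^TYu=\sum_kc_k^2u_k\ge0$. So the second form is positive definite on the kernel of the first. The last form does not depend on $\tau$. Hence $\mathcal H\succ0$ for large $\tau$.

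**General position.** By Lemma 1(a,b), the entries of $\Pi(ra^T)$ on the support of $D$ and the products $a_ka_l$, $k\le l$, are linearly independent modulo constants. A reweighting $h$ can therefore move the gradient and $C$ independently to first order. Thus $h\mapsto(D(h),C(h))$ is a submersion at $0$, and its image contains an open set.

General position fails only on a proper algebraic subset. For the condition on minors, the Hilbert matrix is a symmetric witness. A small reweighting therefore achieves general position and preserves all the other properties. ∎

Omitting the zeros, the same construction gives $2$-rich signed instances for every $M\ge5$.

## B Proof of Theorems

We use two published results.

**Two time scales** [19, Chapter 2]. If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz, then $\begin{pmatrix}\epsilon A_{11}&\epsilon A_{12}\\A_{21}&A_{22}\end{pmatrix}$ is Hurwitz for all small $\epsilon>0$.

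**Flanders' theorem** [20]. A linear space of real $m\times n$ matrices of rank at most $s$ has dimension at most $s\max(m,n)$.

### B.1 Theorem 1: equilibria and stability of the signed rule

The equilibrium equations of (5) are

$$KC=I,\qquad F=K\,\mathbb E[ax^T],\qquad HC=F\,\mathbb E[xa^T].$$

With $D=F^T$, the first two say that $K=C^{-1}$ and $\mathbb E[xa^T]=DC$. The last of these identities is $\mathbb E[ra^T]=\lambda_2D$. The third equation then says $H=D^TD$. This proves (a). It also shows that $D(h)$ gives an equilibrium for each small $h$, so only stability remains.

Define the operators

$$\mathcal AY=Y^Tr,\qquad \mathcal BY=-D^TYa,\qquad \mathcal T=\mathcal A+\mathcal B,\qquad \mathcal CY=YC .$$

The first three map into $L^2(\mu;\mathbb R^N)$, and $\mathcal T^*b=\mathbb E[rb^T-Dba^T]$. By (4), $\mathcal H=\mathcal C-\mathcal T^*J\mathcal T$. Put $\mathcal M=\mathcal C-\mathcal T^*J\mathcal B$.

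For $Y\ne0$, positivity of $\mathcal H$ gives $\langle\mathcal TY,J\mathcal TY\rangle<\langle Y,\mathcal CY\rangle$. Since $DJD^T$ is an orthogonal projection,

$$\langle\mathcal BY,J\mathcal BY\rangle\le\mathbb E\|Ya\|^2<\langle Y,\mathcal CY\rangle .$$

By Cauchy–Schwarz, $\langle Y,\mathcal MY\rangle>0$.

*Fast variables.* Write $U=\delta F^T$ and $Z=\delta H-U^TD$. By (3), $\delta a=J(\mathcal AU-Za)$. With $F$ frozen, the linearized lateral rule is

$$\dot Z=-ZC+D^T\mathcal T^*J(\mathcal AU-Za).$$

Take $U=0$. The subspace $\{Z=D^TY\}$ is invariant, and the flow on it is the image of the stable flow $\dot Y=-\mathcal MY$. On the quotient the flow is $\dot Z=-ZC$, which is also stable. The variable $K$ does not affect the codes, and its own block is $\delta K\mapsto-\delta K\,C$. So the $(H,K)$ block is Hurwitz.

*Slow variable.* For given $U$, the fast equilibrium is $Z=D^TY$, where $\mathcal MY=\mathcal T^*J\mathcal AU$. There $\delta a=J(\mathcal AU+\mathcal BY)$, and so $\mathcal T^*\delta a=YC$. The target $\mathbb E[xa^T]C^{-1}$ of $F^T$ therefore moves by $(\mathcal T^*\delta a)C^{-1}=Y$.

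Since $\mathcal M(Y-U)=-\mathcal HU$, the reduced system is

$$\dot U=\epsilon(Y-U)=-\epsilon\,\mathcal M^{-1}\mathcal HU .$$

The form $\langle U,\mathcal HU\rangle$ is a strict Lyapunov function for it. The two-time-scale result completes the proof. ∎

### B.2 What a single neuron can test

Fix a rule that learns a rich instance. Primes on $D$ and $z_i$ denote derivatives in $h$ at $h=0$. Put $G(x)=\Pi(ra^T-\lambda_2D)$. Then

$$\mathbb EG=0,\qquad D'h=\mathcal H^{-1}\mathbb E[hG].$$

By Lemma 1(a), $\langle L,G\rangle\not\equiv0$ for every nonzero $L\in\mathcal D$. Hence $D'$ maps onto $\mathcal D$.

We consider the combinations of a neuron's equations in which its hidden variables cancel to first order:

$$\mathcal N_i=\{\ell\in\mathbb R^{M+N+q}:\ \ell^T\,\mathbb E[\partial_{z_i}R_i]=0\},\qquad \dim\mathcal N_i\ge M+N .$$

**Lemma 2.** *For each $\ell\in\mathcal N_i$ there is a unique $L\in\mathcal D$ such that $\ell^TR_i(x,a,\theta_i^*)=\langle L,G(x)\rangle$ on $X$. The spaces $\mathcal L_i$ of these matrices satisfy $\mathcal L_1+\dots+\mathcal L_N=\mathcal D$.*

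*Proof.* If $\mathbb E[hG]=0$, the weights do not move to first order. The linearized equilibrium equation is then

$$\mathbb E[hR_i]+\mathbb E[\partial_{z_i}R_i]\,z_i'h=0 ,$$

so $\mathbb E[h\,\ell^TR_i]=0$. The function $\ell^TR_i$ is continuous with mean zero. Taking $h$ to be its residual after projection on the entries of $G$ shows that it lies in their span.

Now let $\Delta\in\mathcal D$ be orthogonal to every $\mathcal L_i$, and choose $h$ with $\mathbb E[hG]=\Delta$. Each $\mathbb E[hR_i]$ is orthogonal to $\mathcal N_i$, so it lies in the range of $\mathbb E[\partial_{z_i}R_i]$. The linearized equations of the whole network thus have a solution in which no weight moves. The Jacobian is invertible, so this is the only solution. Hence $D'h=0$ and $\Delta=0$. ∎

Fix $i$ and $\ell\in\mathcal N_i$, with matrix $L$. Define

$$\psi(x)=J\,\nabla_a\big[\ell^TR_i(x,a,\theta_i^*)-(x-Da)^TLa\big],$$

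where the gradient is taken in the active coordinates. The function $\psi$ is continuous, linear in $\ell$, and supported on the active set.

Write $y_k$ for column $k$ of $Y$. For a set $T$ of atoms, put

$$\mathcal D_T=\{Y\in\mathcal D:\ y_k=0\text{ and }d_k^TY=0\text{ for all }k\in T\}.$$

These directions leave the weights of the neurons in $T$ unchanged to first order. Finally put

$$\Lambda_Y(x)=\psi^T(Y^Tr-D^TYa)+\langle Y,L(aa^T+\lambda_2I)\rangle .$$

**Lemma 3.** *(a) $\mathbb E\Lambda_Y=0$ for all $Y\in\mathcal D_{\{i\}}$.*

*(b) There is a subspace $V\subset\mathcal D_{\{i\}}$ of codimension at most $q$ such that, for each $Y\in V$, we have $\Lambda_Y=r^T\tilde La+\mathrm{const}$ on $X$ for some matrix $\tilde L$.*

*Proof.* For $\tilde D\in\mathcal D$ near $D$, let $\tilde a$ be the corresponding code and $w_i(\tilde D)$ the corresponding weights of neuron $i$. Define

$$\chi(x;z,\tilde D)=\ell^TR_i\big(x,\tilde a,(w_i(\tilde D),z)\big)-\big\langle L,(x-\tilde D\tilde a)\tilde a^T-\lambda_2\tilde D\big\rangle .$$

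By Lemma 2, $\chi(x;z_i^*,D)=0$ on $X$. By (3), $\chi_D[Y]=\Lambda_Y$ for $Y\in\mathcal D_{\{i\}}$.

Put $u(h)=(z_i(h),D(h))$. Because the rule learns the instance,

$$\mathbb E\big[(1+h)\,\chi(x;u(h))\big]=0\quad\text{for all small }h.\tag{7}$$

We have $\mathbb E\chi_z=0$ by the choice of $\ell$. Differentiating (7) once, and using that $D'$ is onto, gives

$$\mathbb E\chi_D=0\quad\text{on all of }\mathcal D .\tag{8}$$

This proves (a).

Now differentiate (7) in two directions $h_1,h_2$. The term containing the second derivative of $u$ drops out, because $\mathbb E\chi_u=0$. What remains is

$$\mathbb E\big[h_1\,\chi_u[u'h_2]\big]+\mathbb E\big[h_2\,\chi_u[u'h_1]\big]+\mathbb E\chi_{uu}[u'h_1,u'h_2]=0 .$$

If $z_i'h_1=0$ and $u'h_2=0$, this reduces to

$$\mathbb E\big[h_2\,\chi_D[D'h_1]\big]=0 .\tag{9}$$

Let $q_1$ be the codimension of $V_1=D'(\ker z_i')$ in $\mathcal D$. Let $q_2$ be the rank of $z_i'$ on $\ker D'$. The subspace $\ker z_i'+\ker D'$ has codimension $q_1$, and $\ker z_i'$ has codimension $q_2$ in it. So $q_1+q_2=\operatorname{rank}z_i'\le q$.

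For $Y\in V_1$, consider the functional $h\mapsto\mathbb E[h\,\chi_D[Y]]$ on $\ker D'$. By (9) it vanishes on $\ker D'\cap\ker z_i'$, so it lies in a fixed space of dimension $q_2$. It is therefore zero for all $Y$ in a subspace of $V_1$ of codimension at most $q_2$. For these $Y$, the argument of Lemma 2 shows that $\chi_D[Y]$ lies in the span of the entries of $G$. Intersecting this subspace with $\mathcal D_{\{i\}}$ gives $V$. ∎

Call an atom $k$ **free** if the following holds for every $S\ni k$ with $2\le|S|\le\kappa$:

$$\dim\{y_k:\ Y\in V,\ y_l=0\text{ for all }l\in S\setminus\{k\}\}\ \ge\ 2\kappa+2 .$$

**Lemma 4.** *If $k$ is free, then $\psi_k=c_ka_k$ on $X$ for a constant $c_k$. Suppose $i\in T$ and all atoms outside $T$ are free. Let $\Gamma$ be diagonal, with entries $c_k$ outside $T$ and zero on $T$. Put $\hat L=L-D\Gamma$. Then*

$$Y^T\hat L\text{ is antisymmetric for all }Y\in V\cap\mathcal D_T,\tag{10}$$

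$$\langle Y,\hat LC+2\lambda_2D\Gamma\rangle=0\text{ for all }Y\in\mathcal D_T .\tag{11}$$

*Proof.* Let $S\ni k$ be an active set with $|S|\ge2$. Choose $Y\in V$ whose columns in $S\setminus\{k\}$ vanish, and whose column $y=y_k$ is orthogonal to $d_l$ and $L_l$ for all $l\in S$. Since $k$ is free, $y$ can range over a space of dimension at least two.

On $X_{S'}$, for any $S'\subset S$, Lemma 3(b) now reads

$$\psi_k\,y^Tr=r^T\tilde La+\mathrm{const}.$$

For $S'=\{l\}$ with $l\ne k$, the left side vanishes. By Lemma 1(a), $\tilde L_l=0$ and the constant is zero. Writing $m=\tilde L_k$, we obtain

$$\psi_k\,y^Tr=a_k\,m^Tr\quad\text{on }X_{\{k\}}\cup X_S .$$

Take a second choice $(\bar y,\bar m)$ with $\bar y$ independent of $y$. On $X_{\{k\}}$ we get

$$(m^Tr)(\bar y^Tr)=(\bar m^Tr)(y^Tr).$$

Both sides are homogeneous, and they agree on an open piece of a hyperplane that misses the origin. They are therefore equal as polynomials. Unique factorization gives $m=c\,y$.

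Since $y^Tr=y^Tx$ is nonzero on a dense subset, $\psi_k=ca_k$ on $X_{\{k\}}\cup X_S$. The constant $c$ is determined on $X_{\{k\}}$, so it does not depend on $S$. Where $k$ is inactive, both sides vanish. This proves the first claim.

For $Y\in\mathcal D_T$, the entries of $Y^Tr-D^TYa$ indexed by $T$ vanish. Therefore

$$\Lambda_Y=r^TY\Gamma a+a^TY^T\hat La+\lambda_2\langle Y,L\rangle .$$

Lemmas 3(b) and 1(b) give (10). Taking means, with Lemma 3(a) and $\Pi\,\mathbb E[ra^T]=\lambda_2D$, gives (11). ∎

### B.3 Theorem 2: lower bound for signed dictionaries

Suppose $q\le N-2$ and $q\le M-2\kappa-3$. Fix $i$ and $\ell\in\mathcal N_i$.

For $k\ne i$, the matrices in $\mathcal D_{\{i\}}$ supported on column $k$ form a space of dimension $M-1$. It meets $V$ in dimension at least $2\kappa+2$. So every $k\ne i$ is free, and Lemma 4 applies with $T=\{i\}$.

Let $u\ne0$ be orthogonal to $d_i$. The space $\{ub^T:b_i=0\}\subset\mathcal D_{\{i\}}$ has dimension $N-1>q$, so it contains a nonzero element of $V$. By (10), $b\,u^T\hat L$ is antisymmetric. Its rank is at most one, so $u^T\hat L=0$. Thus all columns of $\hat L$ are multiples of $d_i$.

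Now (11) makes $c_kd_k$ a multiple of $d_i$ for each $k\ne i$. The atoms $d_k$ and $d_i$ are independent, so $c_k=0$. We conclude that $\dim\mathcal L_i\le N$, and that $\psi$ is supported on coordinate $i$ for every $\ell\in\mathcal N_i$.

The vectors $\ell\in\mathcal N_i$ with $L=0$ therefore form a space of dimension at least $M\ge2$. For such $\ell$, the corresponding combination of rows of the network's Jacobian is

$$\delta\theta\ \mapsto\ \mathbb E\big[\psi^T(\delta F\,x-\delta H\,a)\big]+\ell^T\,\mathbb E[\partial_{w_i}R_i]\,\delta w_i .$$

It depends only on $\delta w_i$. By (8), it vanishes whenever $\delta w_i$ comes from a change of dictionary. These $\delta w_i$ fill the hyperplane $\delta H_{ii}=2\,\delta F_i\,d_i$.

So all these row combinations lie in a space of dimension one. Some nonzero $\ell$ then gives the zero row, which contradicts the invertibility of the Jacobian. ∎

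### B.4 Theorem 3: lower bound for non-negative dictionaries

Put $p=q+M+N$ and $t=\kappa p/M$. Suppose $t\le\delta g$, where $\delta>0$ is small in terms of $\rho$. We derive a contradiction, which proves the theorem because $g\ge\sqrt M/2$.

Constants in $O(\cdot)$ depend only on $\rho$. Since $t\ge\kappa\ge2$, the number $g$ is large. Also $M-g^2=O(g)$ and $N/g=O(g)$. In Steps 1–3 we fix $i$ and $\ell\in\mathcal N_i$.

**Step 1: all but $O(t)$ atoms are free.** For a set $T$, let $\gamma(T)$ be the codimension of $\{Y\in V:y_l=0,\ l\in T\}$ in $\{Y\in\mathcal D:y_l=0,\ l\in T\}$. Then $\gamma(\emptyset)\le p$. Each column of a matrix in $\mathcal D$ has $M-2g$ unconstrained entries. So adding a new atom $k$ to $T$ lowers $\gamma$ by

$$M-2g-\dim\{y_k:\ Y\in V,\ y_l=0\text{ for }l\in T\}\ \ge\ 0 .$$

Start from $T=\{i\}$. While some $k\notin T$ fails to be free, with witness $S$, add $S\setminus\{k\}$ and then $k$. Each round adds at most $\kappa$ atoms. It lowers $\gamma$ by at least $M-2g-2\kappa-1\ge M/2$. The process stops with $|T|\le1+2t$, and Lemma 4 applies to this $T$.

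**Step 2: $\hat L$ has rank $O(t)$.** The space $V\cap\mathcal D_T$ has codimension at most $p+|T|(M+N)=O(tM)$ in $\mathcal D$. By (10), it is orthogonal to $\Pi(\hat L\Sigma)$ for every symmetric $\Sigma$. Hence

$$\dim\{\Pi(\hat L\Sigma):\Sigma=\Sigma^T\}=O(tM).\tag{12}$$

Suppose $\hat L$ has $s$ independent columns, with $1\le s\le g$, and let $W$ be their span. By choosing $\Sigma$, we can make each of the other $N-s$ columns of $\hat L\Sigma$ an arbitrary vector of $W$, independently of one another.

In column $k$, the projection $\Pi$ annihilates the subspace $W_k\subset W$ of vectors supported on the zero set of atom $k$. If $W_k$ and $W_l$ both have dimension greater than $s/2$, they intersect nontrivially. The two zero sets then meet, so $k$ and $l$ lie in equal or adjacent classes. Thus $\dim W_k\le s/2$ outside at most three classes.

The dimension in (12) is therefore at least

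$$\tfrac s2\big(N-s-3\lceil N/g\rceil\big)\ge sN/4 .$$

So $s=O(t)$. For small $\delta$ this excludes $s=g$, and hence $\operatorname{rank}\hat L=O(t)$.

**Step 3: $\Gamma$ has $O(t)$ nonzero entries.** Let $D_T$ consist of the columns of $D$ in $T$, and $I_T$ of the rows of the identity in $T$. The orthogonal complement of $\mathcal D_T$ among all $M\times N$ matrices consists of the matrices

$$D_T\Xi+\Upsilon I_T+Q,\qquad Q\text{ supported on the zeros of }D,\tag{13}$$

with $\Xi$ and $\Upsilon$ arbitrary. By (11) and Step 2, there is such a $Q$ for which $2\lambda_2D\Gamma-Q$ has rank $s=O(t)$.

Suppose $s+1$ entries of $\Gamma$ are nonzero. The corresponding atoms vanish on at most $2(s+1)<g$ blocks. On any other block, these columns of $Q$ are zero, and these columns of $D$ are independent by general position. This contradicts the rank being $s$.

It follows that $\operatorname{rank}L=O(t)$, and that $\psi_k\equiv0$ for all but $O(t)$ atoms $k$.

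**Step 4: one exceptional set for each neuron.** From now on, let $T$ consist of $i$ and all $k$ such that $\psi_k\not\equiv0$ for some $\ell\in\mathcal N_i$. A real vector space is not a finite union of proper subspaces, so a single $\ell$ witnesses all these $k$. Step 3 gives $|T|=O(t)$. In particular $|T|\le g$.

For $Y\in\mathcal D_T$ the first term of $\Lambda_Y$ vanishes, so Lemma 3(a) gives $\langle Y,LC\rangle=0$. Every $L\in\mathcal L_i$ therefore satisfies

$$LC=D_T\Xi+\Upsilon I_T+Q\tag{14}$$

for some $\Xi,\Upsilon,Q$ as in (13).

**Step 5: the matrices $Q$ span dimension $O(tg)$.** The matrices $Q$ that occur in (14) form a linear space $\mathcal Q$. Each has rank at most $\operatorname{rank}L+2|T|=O(t)$.

Let $Q_\beta$ be the submatrix on $P_\beta\times(A_\beta\cup A_{\beta+1})$. Color the cycle of blocks with three colors so that neighbors differ. Blocks of one color use disjoint rows and disjoint columns. Therefore

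$$\sum_\beta\operatorname{rank}Q_\beta\le3\operatorname{rank}Q .$$

A generic element of $\mathcal Q$ attains the maximal rank $s_\beta$ in every block at once, so $\sum_\beta s_\beta=O(t)$. Each $Q_\beta$ has $O(g)$ rows and columns. Flanders' theorem gives

$$\dim\mathcal Q\le\sum_\beta s_\beta\cdot O(g)=O(tg).$$

**Step 6: the solutions with $Q=0$ span dimension $O(tg)$.** Write $K=C^{-1}$, and let $K_T$ be its rows in $T$. After renaming $\Xi$, such a solution has the form

$$L=D_T\Xi+\Upsilon K_T,\qquad L\in\mathcal D .$$

By general position, $K_{T,A_\beta}$ has full row rank for each $\beta$, since $|A_\beta|\ge g\ge|T|$.

Put $A=A_\beta\cup A_{\beta+1}$. Since $L$ vanishes on $P_\beta\times A$,

$$D_{P_\beta,T}\,\Xi_{T,A}=-\Upsilon_{P_\beta}K_{T,A}.$$

The nonzero columns of $D_{P_\beta,T}$ are independent. So for each $k\in T$ that does not vanish on $P_\beta$, there is a row vector $\gamma_{k\beta}$ with

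$$\Xi_{k,A}=\gamma_{k\beta}K_{T,A}.$$

Consecutive blocks share a class, on which $K_T$ has full row rank. Hence $\gamma_{k\beta}=\gamma_{k,\beta+1}$ whenever both are defined.

The blocks on which atom $k$ does not vanish form a path in the cycle. Their column sets cover every class except that of $k$. Consequently row $k$ of $\Xi$ equals $\gamma_kK_T+b_k^T$, where $b_k$ is supported on the class of $k$.

Atoms of one class have the same zero set, so $d_kb_k^T\in\mathcal D$. We obtain

$$L=\sum_{k\in T}d_kb_k^T+\tilde\Upsilon K_T,\qquad \tilde\Upsilon K_T\in\mathcal D .$$

A row of $\tilde\Upsilon$ indexed by a pixel of $P_\beta$ annihilates $K_{T,A_\beta}$, so it is zero. These $L$ therefore lie in a space of dimension at most

$$|T|\big(\lceil N/g\rceil+M-g^2\big)=O(tg).$$

**Conclusion.** Steps 5 and 6 give $\dim\mathcal L_i=O(tg)=O(\delta M)$ for every $i$. By Lemma 2,

$$\sum_i\dim\mathcal L_i\ge\dim\mathcal D=N(M-2g).$$

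These two bounds are incompatible for small $\delta$. ∎

### B.5 Theorem 4: matching rules

**Part (a).** Let $b=\lceil\sqrt N\rceil$. Divide the neurons into groups whose sizes lie in $[b,2b)$. Within a group of size $n$, split the pixel indices into $n$ equal segments and a remainder of fewer than $n$ indices. Split the atom indices in the same way. Member $u$ is *in charge of* the $u$-th segment of each kind and of both remainders.

Member $u$ keeps three kinds of hidden variables.

1. A copy $\tilde w_k=(\tilde F_k,\tilde H_k)$ of the weights of each neuron $k$ that is in its group or in its charge. With $\zeta=(x,-a)$, the update is
$$\Delta\tilde w_k=\epsilon_1^{-1}a_k(\lambda_1-\zeta^T\tilde w_k)\,\zeta .$$
2. A row vector $B_j\in\mathbb R^N$ for each pixel $j$ in its charge, clipped at zero, with update
$$\Delta B_j=\epsilon_2\,[(x_j-B_ja)a^T-\lambda_2B_j].$$
3. At most one filter variable for each of its weights, described below.

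These number at most $5b(M+N)$, $(M/b+2b)N$ and $M+N$ respectively. The total is at most $8b(M+N)$.

For any member $v$ of its group, neuron $u$ can compute the *error* of each weight of $v$ whose index is in its charge. The error of $F_{vj}$ is $\tilde F_{vj}-B_{jv}$. The error of $H_{vl}$ is $\tilde H_{vl}-\tilde F_v\tilde F_l^T$.

A weight whose owner is in charge of its index is updated by minus its error. The remaining weights come in pairs. For $u<v$, pair a weight $f_1$ of $u$ in segment $v$ with the weight $f_2$ of $v$, of the same kind, at the same position in segment $u$. Each owner knows the error of the other's weight. Call the errors $e_1,e_2$. With a filter variable $y$ held by $u$, set

$$\Delta f_1=2e_2-y,\qquad \Delta y=e_2-y,\qquad \Delta f_2=-e_1 .\tag{15}$$

For each small $h$, the state with exact copies, $B=D(h)$, weights $(D(h)^T,D(h)^TD(h))$ and zero filters is an equilibrium. It remains to prove stability.

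First freeze the rows $B_j$. By (2), $a_k(\lambda_1-\zeta^Tw_k)=0$. So the mean update of a copy is

$$-\epsilon_1^{-1}\,\mathbb E[a_k\zeta\zeta^T]\,(\tilde w_k-w_k),$$

which is stable by Lemma 1(c). With exact copies and fixed targets, (15) has characteristic polynomial $s^3+s^2+2s+1$. All its roots have negative real part, and its equilibrium has $e_1=e_2=y=0$.

The targets for $F$ are frozen, and those for $H$ depend only on $F$. The reduced system is therefore block triangular and Hurwitz. Hence the system with frozen $B$ is Hurwitz for small $\epsilon_1$. At its equilibrium, each $F_{vj}$ equals a copy of $B_{jv}$, and $H=FF^T$.

Now let the rows $B_j$ move slowly. All copies of row $j$ see the same codes, so their differences decay under a principal submatrix of $-\epsilon_2C$. On the invariant subspace where all copies agree, the reduced dynamics is gradient descent on $f$, with Jacobian $-\epsilon_2\mathcal H$. A second application of the two-time-scale result proves (a).

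**Part (b).** The state $B=F^T=D(h)$, $H=FB$ is an equilibrium of (6). The fast block is $\delta H\mapsto-\delta H\,\mathbb E[aa^T]$. It is Hurwitz, because richness makes $\mathbb E[aa^T]$ positive definite.

In the reduced system $H=FB$, so the two phases of [1] produce the same code. The difference $F^T-B$ decays at rate $\epsilon\lambda_2$. On the invariant subspace $F^T=B$, the Jacobian is $-\epsilon\mathcal H$. The two-time-scale result applies. ∎
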